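# On the Ranking Counterpart of Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost has an exact ranking counterpart: an objective that sees only score differences within pairs of examples, and has the same minimizers. We ask how many examples a ranking objective must compare at once to do the same for logistic regression. We prove that no finite number gives an exact equivalence. We then construct an objective on lists of $k$ examples that equals the logistic loss with a fitted intercept, up to a constant and an error of $\frac B2\tanh(B/4)^k$, where $B$ is the range of the scores. This holds for every data set and scoring function, and the construction does not use $B$. The base $\tanh(B/4)$ is optimal for every $B$. Even if only the minimizers need to agree, to a small accuracy $\epsilon$ over arbitrary hypothesis classes, the required list length is $e^{B/2}\log(1/\epsilon)$ up to a factor $O(B)$. For large $k$ the new objective is convex on scores of range at most $B$, and its minimizers over linear spaces converge geometrically to the logistic regression coefficients.

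**Keywords:** supervised classification, bipartite ranking, logistic regression, listwise losses, order statistics, polynomial approximation

## 1. Introduction

A classifier compares each score with a threshold, whereas a ranker compares scores with one another. Some algorithms do both jobs at once. Rudin and Schapire (2009) proved that AdaBoost and RankBoost have the same solutions once an intercept is included. Ertekin and Rudin (2011) extended this to P-Classification and the P-Norm Push (Rudin, 2009). Their experiments indicated that logistic regression is not equivalent to its pairwise analogue, Logistic Regression Ranking (LRR).

The positive result of Ertekin and Rudin suggests that pairs may be too short. For integer $p$, the counterpart of P-Classification compares $p+1$ examples at a time. We therefore ask: *how long must the lists be for a ranking objective to reproduce logistic regression?* The answer is that exact agreement is impossible at any length, while accuracy $\epsilon$ takes lists of length $\Theta(\log(1/\epsilon))$ when the scores have bounded range. We never assume that the logistic model is correct.

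Earlier work connects the two tasks in weaker ways. Logistic regression and LRR have the same population minimizers over all measurable functions (see Menon and Williamson, 2016). Kotlowski et al. (2011) and Agarwal (2014) bound ranking regret by logistic regret, and Mao et al. (2025) bound LRR's estimation error by that of logistic regression. These bounds need not vanish at the best function of a misspecified class. In statistics, an intercept is classically removed by conditioning on the number of positives in a list (Chamberlain, 1980), which is exact when the model is correct. Jackknife corrections for fitted intercepts reduce the bias to any fixed power of $1/k$ (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). Exponential rates are known for average effects in correctly specified panel models (Chernozhukov et al., 2013; Davezies et al., 2021). We know of no earlier exponential rate for the logistic objective itself without a model assumption, and of no matching lower bound.

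Section 3 rules out exact equivalence, introduces the new objective, and proves its error bound. Section 4 gives the lower bounds, and Section 5 gives consequences for optimization and for ranking with many queries. We borrow several ideas. Casalaina-Martin et al. (2017) obtain impossibility results from the fact that a loss on $k$ observations is a polynomial in the distribution. Polynomial approximation is a standard tool for estimating functionals (e.g., Wu and Yang, 2016). Our objective combines the tail-average formula of Rockafellar and Uryasev (2000) with the expansion of a quantile function in expected order statistics (Sillitto, 1969; Hosking, 1990). The main new ingredient is an ellipse, of the largest possible size, in which the relevant function is holomorphic for every data set.

## 2. Definitions

A training set is $\{(x_i,y_i)\}_{i=1}^m$, with labels coded as $y_i\in\{0,1\}$, and $\mathbb E$ denotes the average over it. We assume that $\alpha:=\mathbb E y$ lies in $(0,1)$, and call the set *balanced* if $\alpha=1/2$. The *range* of a scoring function $f$ is $\max_i f(x_i)-\min_i f(x_i)$. We write $\sigma(s)=1/(1+e^{-s})$ and $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Throughout,
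$$q:=\tanh(B/4).$$

Logistic regression with an intercept minimizes
$$\mathcal L(f):=\min_{b\in\mathbb R}\ \mathbb E\left[\log\left(1+e^{f(x)+b}\right)-y\,(f(x)+b)\right].$$

A *ranking objective of order $k$* has the form
$$\mathcal R(f)=\frac1{m^k}\sum_{i_1,\dots,i_k}\Phi\big(f(x_{i_1}),\dots,f(x_{i_k});\,y_{i_1},\dots,y_{i_k}\big),$$
where the real-valued *list loss* $\Phi$ is unchanged when a constant is added to all its scores. We allow $\Phi$ to depend on $\alpha$. Up to normalization, RankBoost and LRR have order 2; for LRR, $\Phi=y_1(1-y_2)\log(1+e^{s_2-s_1})$. The P-Norm Push with integer $p$ has order $p+1$.

We call $\mathcal R$ an *$\epsilon$-counterpart of logistic regression at range $B$* if, on every training set and for all $f,g$ of range at most $B$,
$$\mathcal R(f)\le\mathcal R(g)\quad\Longrightarrow\quad\mathcal L(f)\le\mathcal L(g)+\epsilon. \tag{1}$$
Equivalently, in every class of such functions, any minimizer of $\mathcal R$ minimizes $\mathcal L$ to within $\epsilon$. The P-Norm Push is a $0$-counterpart of P-Classification in the same sense. Indeed, the intercept in Theorem 2 of Ertekin and Rudin (2011) gives $\min_b\mathcal R^{PC}(f+b)=(1+1/p)\,\mathcal R^{PN}(f)^{1/(p+1)}$ for their two objectives.

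## 3. Equivalence Relationships

### 3.1 Exact Equivalence Fails at Every Order

The first result confirms the empirical finding about LRR, and shows that changing the loss or lengthening the lists cannot give exact agreement.

**Theorem 1** *(Logistic regression has no exact ranking counterpart.)* *Let $\mathcal R$ be a ranking objective of order $k$ whose list loss is continuously differentiable in the scores. Suppose that, for every balanced training set and every feature $h$ such that $\lambda\mapsto\mathcal L(\lambda h)$ has a unique minimizer, this minimizer is a stationary point of $\lambda\mapsto\mathcal R(\lambda h)$. Then $\mathcal R(f)=\mathcal R(0)$ for all $f$ on every balanced training set.*

The derivative of $\mathcal R$ is a polynomial of degree at most $k$ in the weights of the examples. We show that it vanishes on $k+1$ independent subspaces, which correspond to $k+1$ values of the intercept.

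**Proof** Fix a balanced training set, a function $f$, and distinct reals $b_1,\dots,b_{k+1}$. The functions
$$1,\qquad \sigma(s+b_j),\qquad s\,\sigma(s+b_j)\qquad(j=1,\dots,k+1) \tag{2}$$
are linearly independent. To see this, note that unless $c=c'=0$, the function $(c+c's)\sigma(s+b_j)$ has poles on the line $\operatorname{Re}s=-b_j$, and nowhere else. Choose a finite set $\mathcal S\subset\mathbb R$ on which they remain independent. Enlarge it to contain the values of $f$, and points above and below all the $-b_j$.

Let $W$ be the affine space of real weights $\mu$ on $\mathcal S\times\{0,1\}$ that give each label total weight $1/2$. With the feature $h=s$, the derivative of $\mathcal R(\lambda h)$ at $\lambda=1$ is a polynomial $p(\mu)$ of degree at most $k$. Define
$$A_j(\mu)=\sum_{s,y}\mu(s,y)\,(\sigma(s+b_j)-y),\qquad A'_j(\mu)=\sum_{s,y}\mu(s,y)\,s\,(\sigma(s+b_j)-y).$$
Restricting to the coordinates with $y=0$ and using (2), these forms and the two label totals are linearly independent. So the $A_j$ and $A'_j$ are part of an affine coordinate system on $W$.

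Let $W_j=\{\mu\in W:A_j=A'_j=0\}$. It contains a strictly positive point: choose positive weights on $\mathcal S$ under which $\sigma(s+b_j)$ has mean $1/2$, and give label 1 the conditional probability $\sigma(s+b_j)$. At any strictly positive $\mu\in W_j$, the logistic loss has a positive definite Hessian and is minimized at $(\lambda,b)=(1,b_j)$. Nearby rational points of $W$ are training sets, and their minimizers tend to $(1,b_j)$. By the hypothesis and continuity, $p(\mu)=0$. Thus $p$ vanishes on a relatively open subset of $W_j$, hence on all of $W_j$.

In our coordinates, every monomial of $p$ therefore contains $A_j$ or $A'_j$ for each of the $k+1$ values of $j$. This forces $p\equiv0$. In particular, $\frac{d}{d\lambda}\mathcal R(\lambda f)=0$ at $\lambda=1$ on the given training set. Applying this to every positive multiple of $f$ gives $\mathcal R(f)=\mathcal R(0)$. ∎

### 3.2 Sorted Logistic Ranking

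Figure 1 defines *Sorted Logistic Ranking* (SLR), whose objective we denote by $\mathcal R_k$. It adds noise to the scores, sorts them, and weights them by position. For example, $\alpha=1/2$ and $k=4$ give the weights $\frac1{64}(13,33,-17,3)$.

---

1. **Input:** scores $s_1,\dots,s_k$ and labels $y_1,\dots,y_k$ with $k\ge2$, and the proportion $\alpha$.
2. **Project:** let $J_k$ be the orthogonal projection in $L^2[0,1]$ of $\mathbb 1_{[0,\alpha]}$ onto the polynomials of degree less than $k$.
3. **Weights:** write $J_k=\sum_{j=1}^k w_j\psi_j$, where $\psi_j(\eta)=k\binom{k-1}{j-1}\eta^{j-1}(1-\eta)^{k-j}$.
4. **Sort:** let $O_j(\mathbf s)$ be the expected $j$th largest of $s_1+Z_1,\dots,s_k+Z_k$, where the $Z_i$ are independent with distribution function $\sigma$.
5. **Output:** with $\bar s$ the mean of the $k$ scores,
$$\Phi_k=\sum_{j=1}^k w_j\big(O_j(\mathbf s)-O_j(\mathbf 0)-\bar s\big)-\tfrac12(y_1-y_2)(s_1-s_2).$$

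---

Figure 1: The list loss of SLR. It is unchanged by a common shift of the scores.

Both $\mathcal L$ and $\mathcal R_k$ are integrals of one function. For $\eta\in(0,1)$, let $b_f(\eta)$ be the solution of $\mathbb E\,\sigma(f+b)=\eta$, and set
$$\Delta_f(\eta):=\log\frac{\eta}{1-\eta}-b_f(\eta).$$
Since $\sigma$ is increasing, $\min f\le\Delta_f\le\max f$.

**Lemma 2** *(A common form for the two objectives.)*
$$\mathcal L(f)=H(\alpha)-\mathbb E[yf]+\int_0^\alpha\Delta_f,\qquad \mathcal R_k(f)=-\mathbb E[yf]+\int_0^1J_k\,\Delta_f .$$

**Proof** Let $F(\eta)=\min_b\{\mathbb E\log(1+e^{f+b})-\eta b\}$, so that $\mathcal L(f)=F(\alpha)-\mathbb E[yf]$. The minimum is attained at $b_f(\eta)$, so $F'=-b_f$ and $(F-H)'=\Delta_f$. Comparison with constant scores gives $\eta\min f\le F(\eta)-H(\eta)\le\eta\max f$. Hence $F-H\to0$ as $\eta\to0$, and the first identity follows.

A noisy score $T=f(x)+Z$ satisfies $\Pr(T>t)=\mathbb E\,\sigma(f-t)$. So $T$ has the law of $-b_f(U)$, with $U$ uniform on $(0,1)$. The $j$th smallest of $k$ independent uniform variables has density $\psi_j$. The average of $O_j(\mathbf s)-O_j(\mathbf 0)$ over lists is therefore $\int\psi_j\Delta_f$. Since $\sum_jw_j=\int J_k=\alpha$, the remaining terms of $\Phi_k$ average to $-\alpha\,\mathbb Ef-\operatorname{Cov}(y,f)=-\mathbb E[yf]$. ∎

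### 3.3 The Approximate Equivalence

Let $\delta_k=\|\mathbb 1_{[0,\alpha]}-J_k\|_{L^2[0,1]}$. Comparison with the constant polynomial $\alpha$ gives $\delta_k\le\sqrt{\alpha(1-\alpha)}\le1/2$. Also $\delta_k\to0$, because polynomials are dense.

**Theorem 3** *(SLR reproduces logistic regression with geometric accuracy.)* *For every training set, every $k\ge2$, and every $f$ of range at most $B$,*
$$\big|\mathcal L(f)-H(\alpha)-\mathcal R_k(f)\big|\ \le\ \delta_k\,B\,q^k\ \le\ \frac B2\tanh(B/4)^k .$$
*In particular, $\mathcal R_k$ is an $\epsilon$-counterpart at range $B$ whenever $k\ge\frac12e^{B/2}\log(B/\epsilon)$.*

The proof continues $\Delta_f$ to the ellipse
$$\mathcal E_B:=\{\eta\in\mathbb C:\ |\eta|+|1-\eta|<\coth(B/2)\}.$$
It has four steps: 1) extend the map from intercepts to $\eta$ to an injective map on a half-plane, 2) show by a reflection argument that its image covers $\mathcal E_B$, 3) bound the resulting continuation of $\Delta_f$, and 4) approximate it by polynomials. Injectivity statements like the one in Step 1 are classical for Stieltjes transforms (Thale, 1956).

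**Proof** Both objectives are shift invariant and the bound is continuous in $B$. So we may assume that $f$ takes values in a compact subinterval of $(0,B)$.

*Step 1.* Put $\kappa=e^B$ and $u=e^{f(x)}$. For $v$ in $\mathbb H=\{\operatorname{Re}v>0\}$, define
$$d=d(v):=(\kappa-u)+(u-1)v,\qquad N(v):=\mathbb E\,\frac{u(v-1)}{d}.$$
If $v\in(1,\kappa)$ and $e^b=(v-1)/(\kappa-v)$, then
$$\sigma(f+b)=\frac{u(v-1)}d,\qquad 1-\sigma(f+b)=\frac{\kappa-v}d, \tag{3}$$
so $N(v)=\mathbb E\,\sigma(f+b)$.

The coefficients $\kappa-u$ and $u-1$ are bounded below by a positive number. Hence $N$ is holomorphic on $\mathbb H$ and continuous on its closure $\overline{\mathbb H}$ in the Riemann sphere. Also, $\arg d(v)$ lies between $0$ and $\arg v$. For $v,v'\in\mathbb H$,
$$N(v)-N(v')=(\kappa-1)(v-v')\ \mathbb E\,\frac u{d(v)d(v')}.$$
The terms of this average are nonzero and lie in a sector of opening $|\arg v|+|\arg v'|<\pi$. So the average is nonzero, and $N$ is injective.

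*Step 2.* Let $v$ lie on the positive imaginary axis, and put
$$X=\mathbb E\,\frac{\kappa-u}d,\quad X_0=\frac\kappa{\kappa-v},\quad X_1=\frac1{1-v},\quad a=\frac{(v-1)(\kappa-v)}{(\kappa-1)v}.$$
Direct calculation gives $N=a(X_0-X)$ and $1-N=a(X-X_1)$. We have $\operatorname{Im}X\le0<\operatorname{Im}X_1$, so $|X-X_1|\ge|X-\overline{X_1}|$, where $\overline{X_1}=1/(1+v)$. Therefore
$$|N|+|1-N|\ \ge\ |a|\,|X_0-\overline{X_1}|=|a|\,\frac{(\kappa+1)|v|}{|\kappa-v|\,|1+v|}=\frac{\kappa+1}{\kappa-1}=\coth(B/2).$$
By conjugation and continuity, this inequality holds on the whole boundary of $\mathbb H$.

It follows that $N(\mathbb H)\cap\mathcal E_B=N(\overline{\mathbb H})\cap\mathcal E_B$. This set is open, is relatively closed in $\mathcal E_B$, and contains $(0,1)$. So it is all of $\mathcal E_B$, and $N$ has a holomorphic inverse $v:\mathcal E_B\to\mathbb H$.

*Step 3.* By (3), for $\eta\in(0,1)$ we have
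$$e^{\Delta_f(\eta)}=D:=\frac{\mathbb E[u/d]}{\mathbb E[1/d]},\qquad\text{evaluated at }v=v(\eta).$$
For every $\eta\in\mathcal E_B$, the numbers $1/d$ lie in a sector of opening less than $\pi/2$. So $D$ is holomorphic there, and
$$\frac{D-1}{\kappa-D}=\frac{\mathbb E[(u-1)/d]}{\mathbb E[(\kappa-u)/d]}$$
has positive real part. This places $D$ in the disc with diameter $[1,\kappa]$. Equivalently, $\xi=(D-\sqrt\kappa)/(D+\sqrt\kappa)$ satisfies $|\xi|<q$. Thus $\Delta_f=B/2+2\operatorname{artanh}\xi$ is holomorphic on $\mathcal E_B$, with
$$|\Delta_f-B/2|\le2\operatorname{artanh}q=B/2. \tag{4}$$

*Step 4.* We claim that every holomorphic $\varphi$ on $\mathcal E_B$ with $|\varphi|\le M$ satisfies
$$\left|\int_0^1\big(\mathbb 1_{[0,\alpha]}-J_k\big)\varphi\right|\le2\delta_kMq^k. \tag{5}$$
Since $q+1/q=2\coth(B/2)$, the substitution $2\eta-1=(\zeta+\zeta^{-1})/2$ maps the annulus $q<|\zeta|<1/q$ onto $\mathcal E_B$. The Laurent series of $\varphi$ is then its Chebyshev series $\sum_{n\ge0}a_n(\zeta^n+\zeta^{-n})/2$, whose $n$th term is a polynomial of degree at most $n$ in $\eta$. Parseval's identity on circles with radius tending to $1/q$ gives $\sum_{n\ge k}|a_n|^2\le4M^2q^{2k}$.

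On $[0,1]$, write $2\eta-1=\cos\theta$, so that $|d\eta|\le\frac12d\theta$. The part of the series with $n\ge k$ has squared $L^2[0,1]$ norm at most $\frac\pi4\sum_{n\ge k}|a_n|^2\le\pi M^2q^{2k}$. The part with $n<k$ is orthogonal to $\mathbb 1_{[0,\alpha]}-J_k$. The Cauchy–Schwarz inequality now gives (5).

Apply (5) to $\varphi=\Delta_f-B/2$, and use (4) and Lemma 2. This proves the error bound. It implies (1) with $\epsilon=Bq^k$, and the last assertion follows from $\log(1/q)\ge2e^{-B/2}$. ∎

The proofs of Lemma 2 and Theorem 3 apply unchanged when $\mathbb E$ is the expectation under any distribution for which $f$ is bounded. Reweighting the two classes therefore covers cost-sensitive logistic regression.

## 4. Optimality of the Equivalence Relationship

We prove two lower bounds, neither of which assumes any regularity of the list loss.

### 4.1 Data Sets

Both bounds use balanced training sets and scores $\pm B/2$. Suppose a fraction $a_1$ of the positives and a fraction $a_0$ of the negatives receive the higher score. Put $t=a_0+a_1-1$ and $z=a_0-a_1$. Any two rational points of the square $|t|+|z|\le1$ are realized by two scoring functions on one training set. At these points, a ranking objective of order $k$ is a polynomial $P(t,z)$ of degree at most $k$.

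Since $\log(1+e^s)-ys=\log(2\cosh(s/2))-(y-\frac12)s$, we have $\mathcal L=G(t)+Bz/4$, where
$$G(t)=\min_b\left[\frac{1+t}2\log\Big(2\cosh\frac{b+B/2}2\Big)+\frac{1-t}2\log\Big(2\cosh\frac{b-B/2}2\Big)\right].$$
Write $S=\sinh(B/2)$ and $K=\cosh(B/2)$. The minimizer satisfies $\sinh b=-St$, and $G'(t)=\phi(b)$, where
$$\phi(b)=\frac12\log\frac{\cosh\frac{b+B/2}2}{\cosh\frac{b-B/2}2},\qquad 
\phi'(b)=\frac14\Big[\tanh\frac{b+B/2}2-\tanh\frac{b-B/2}2\Big]=\frac S{2(\cosh b+K)}. \tag{6}$$
The function $\phi$ is odd, and $|\phi|\le B/4$ on $\mathbb R$. Differentiating once more and using $K^2-\cosh^2b=S^2(1-t^2)$ gives
$$V(t):=(1-t^2)\,G''(t)=\frac12-\frac K{2\sqrt{1+S^2t^2}}. \tag{7}$$

### 4.2 Matching the Objective

**Theorem 4** *(The base $\tanh(B/4)$ is optimal.)* *For every $B>0$, every ranking objective $\mathcal R$ of order $k$, and every constant $c$, there are a balanced training set and an $f$ of range at most $B$ with*
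$$|\mathcal L(f)-c-\mathcal R(f)|\ \ge\ \frac{\tanh(B/4)^{k+2}}{6\,(k+4)^{5/2}} .$$

**Proof** Take $z=0$, and let $E$ be the supremum of $|G(t)-c-P(t,0)|$ over $[-1,1]$. It equals the supremum over rational $t$. For a function $F$ on $[-1,1]$, let $\widehat F_n=\frac1\pi\int_0^\pi F(\cos\theta)\cos n\theta\,d\theta$. Let $n$ be the even number in $\{k+1,k+2\}$. The polynomial contributes nothing at these frequencies, so $|\widehat G_n|,|\widehat G_{n+2}|\le E$.

With $g(\theta)=G(\cos\theta)$, we have $V(\cos\theta)=g''-g'\cot\theta$. Multiply by $2\sin\theta\sin((n+1)\theta)=\cos n\theta-\cos((n+2)\theta)$ and integrate by parts. This gives
$$\widehat V_n-\widehat V_{n+2}=-n(n-1)\,\widehat G_n+(n+2)(n+3)\,\widehat G_{n+2},$$
so $|\widehat V_n-\widehat V_{n+2}|\le2(n+2)^2E$.

Next, $S=2q/(1-q^2)$ and $K=(1+q^2)/(1-q^2)$, so (7) becomes
$$V(\cos\theta)=\frac12-\frac{1+q^2}{2\,|1+q^2e^{2i\theta}|}.$$
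Let $c_l=\binom{2l}l4^{-l}$, so that $(1+\zeta)^{-1/2}=\sum_l(-1)^lc_l\zeta^l$. Multiplying this series by its conjugate, for $j\ge1$ we get
$$\widehat V_{2j}=(-1)^{j+1}\,\frac{1+q^2}2\sum_{l\ge0}c_l\,c_{l+j}\,q^{2j+4l}.$$
Thus $\widehat V_n$ and $\widehat V_{n+2}$ have opposite signs. Since $c_j\ge1/(2\sqrt j)$, we also have $|\widehat V_n|\ge q^n/(2\sqrt{2n})$. Therefore $E\ge q^n/\big(4\sqrt{2n}\,(n+2)^2\big)$, which strictly exceeds the stated bound. ∎

### 4.3 Matching Only the Minimizers

A counterpart need not approximate the classification objective. For instance, RankBoost's objective is proportional to the square of AdaBoost's objective with a fitted intercept. The next theorem limits what can be gained from any such transformation.

**Theorem 5** *(Every counterpart needs long lists.)* *For each $B_0>0$ there are constants $c_0,C_0>0$ with the following property. If $B\ge B_0$ and $0<\epsilon\le e^{-C_0B}$, then every $\epsilon$-counterpart of logistic regression at range $B$ has order*
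$$k\ \ge\ c_0\,\frac{e^{B/2}}B\,\log\frac1\epsilon .$$

The proof has four steps: 1) show that a counterpart is nearly a polynomial function of $\mathcal L$, 2) choose a level where the slope of this function is comparatively large, 3) bound both polynomials at nearby complex points, and 4) compare them at a branch point of $G$.

We use two classical facts. The first is Chebyshev's growth bound: a polynomial of degree at most $k$ that is bounded by $M$ on $[-a,a]$ is bounded by $M(2|x|/a)^k$ at real $|x|\ge a$. The second is the two-constants theorem (see Ransford, 1995). Let $\rho$ be holomorphic in a bounded domain and continuous on its closure. If $|\rho|\le M$ everywhere and $|\rho|\le\varepsilon M$ on a closed part of the boundary, with $0<\varepsilon\le1$, then $|\rho(\beta)|\le\varepsilon^{\omega(\beta)}M$, where $\omega$ is the harmonic measure of that part.

**Proof** The letter $C$ denotes constants that depend only on $B_0$. Put $\tau=1/S$ and $\varepsilon=5\epsilon/B$. If $C_0$ is large enough, then $\varepsilon\le\min(1/4,\tau)$.

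*Step 1.* Let $\gamma(t)=4(G(t)-G(0))/B$. Then $|\gamma(t)|\le|t|$, and $\mathcal L=G(0)+\frac B4(z+\gamma(t))$. Let $\Psi(z)=P(0,z)$. By (1), a difference of more than $4\epsilon/B$ in $z+\gamma(t)$ between two rational points forces a strict inequality between their values of $P$. Hence $\Psi$ is not constant, and by continuity,
$$\Psi(z+\gamma(t)-\varepsilon)\le P(t,z)\le\Psi(z+\gamma(t)+\varepsilon)\qquad\text{for }|t|,|z|\le\tfrac14. \tag{8}$$

Substitute $t=\tau\sinh\beta$, and let $\Gamma(\beta)=\gamma(\tau\sinh\beta)$ for small real $\beta$. Then
$$\Gamma(0)=0,\qquad\Gamma'(\beta)=-\frac{4\tau}B\,\phi(\beta)\cosh\beta .$$
By the tanh formula in (6), $\phi$ extends holomorphically to $|\beta|<\pi$, and is bounded by an absolute constant on $|\beta|\le3$. So $\Gamma$ extends too, with $|\Gamma|\le C\tau$ on $|\beta|\le3$.

Let $\beta_*=i\pi/2$. Since $\Gamma$ is even and has real Taylor coefficients, $\gamma_*:=\Gamma(\beta_*)$ is real. From (6) and $\cosh\beta_*=0$,
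$$\Gamma'(\beta_*)=0,\qquad|\Gamma'''(\beta_*)|=\frac4{BK}. \tag{9}$$

*Step 2.* Let $z_0$ maximize $|\Psi'(\gamma_*+z)|\,e^{-32k|z|}$ over real $z$. Let $M>0$ be the maximum of $|\Psi'(\gamma_*+z)|$ on $|z|\le1/8$. The value at $z_0$ is at least $Me^{-4k}$. For $|z|>1/4$, Chebyshev's bound shows that the value is at most $M(16|z|)^ke^{-32k|z|}<Me^{-4k}$. So $|z_0|\le1/4$.

Put $\ell_0=\gamma_*+z_0$. After adding a constant to $P$ and multiplying it by a positive constant, we may assume $\Psi(\ell_0)=0$ and $|\Psi'(\ell_0)|=1$. The choice of $z_0$ then gives, for all real $x$,
$$|\Psi'(\ell_0+x)|\le e^{32k|x|},\qquad|\Psi(\ell_0+x)|\le e^{32k|x|}. \tag{10}$$
Since $|\gamma_*|+\varepsilon\le C\tau$, (8) and (10) show that for real $|t|\le1/4$,
$$|P(t,z_0)|\le e^{Ck\tau+32k|t|},\qquad\big|P(t,z_0)-\Psi(z_0+\gamma(t))\big|\le\varepsilon\,e^{Ck\tau+32k|t|}. \tag{11}$$

*Step 3.* Suppose a polynomial $p$ of degree at most $k$ satisfies $|p(x)|\le e^{32k|x|}$ on $[-1/4,1/4]$. By Chebyshev's bound, $\log|p(x)|\le Ck\log(1+|x|)$ on all of $\mathbb R$. In either half-plane, $\log|p|$ is at most the Poisson integral of its boundary values. So for complex $|\zeta|\le r$,
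$$\log|p(\zeta)|\le Ck\int_{\mathbb R}\frac{\log(1+r+r|x|)}{\pi(1+x^2)}\,dx\le Ckr\log(2+1/r). \tag{12}$$
For $r$ a constant multiple of $\tau$, the right side is at most $CkB\tau$. Define
$$\rho(\beta):=P(\tau\sinh\beta,\,z_0)-\Psi(z_0+\Gamma(\beta)).$$
Apply (12) to $e^{-Ck\tau}P(\cdot,z_0)$ and to $\Psi(\ell_0+\cdot)$. This gives $|\rho|\le2e^{CkB\tau}$ on $|\beta|\le3$.

Choose $\beta_0\in(0,1]$, depending only on $B_0$, with $\sinh\beta_0\le\frac14\sinh(B_0/2)$. By (11), $|\rho|\le\varepsilon e^{Ck\tau}$ on $[-\beta_0,\beta_0]$.

*Step 4.* Apply the two-constants theorem to the disc $|\beta|<3$ slit along $[-\beta_0,\beta_0]$. On the circle $|\beta-\beta_*|=1$, the harmonic measure of the slit is at least some $\theta>0$ that depends only on $B_0$. Cauchy's estimate gives
$$|\rho'''(\beta_*)|\le12\,\varepsilon^\theta e^{CkB\tau}.$$
On the other hand, $\sinh(\beta_*+\xi)=i\cosh\xi$ is even in $\xi$, so the first term of $\rho$ has zero third derivative at $\beta_*$. By (9) and the chain rule,
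$$|\rho'''(\beta_*)|=|\Psi'(\ell_0)\,\Gamma'''(\beta_*)|=\frac4{BK}.$$
Taking logarithms, $CkB\tau\ge\theta\log(1/\epsilon)-CB$. If $C_0$ is large enough, the right side is at least $\frac\theta2\log(1/\epsilon)$. Since $1/\tau=\sinh(B/2)$, the theorem follows. ∎

## 5. Benefits of the Equivalence Relationship

The approximation extends to derivatives, so SLR inherits the optimization properties of logistic regression.

**Lemma 6** *(The derivatives also agree.)* *Let $0<\nu\le1$, let $f$ take values in $[\nu,B-\nu]$, and put $\Lambda=e^B/\nu$. The first and second derivatives of $\mathcal L-\mathcal R_k$ at $f$ in a direction $h$ are bounded in absolute value by $4\Lambda^5q^k\sqrt{\operatorname{Var}h}$ and $272\Lambda^{16}q^k\operatorname{Var}h$, respectively.*

**Proof** By shift invariance, take $\mathbb Eh=0$. Write $\sigma$ for $\sigma(f+b_f(\eta))$. Implicit differentiation shows that the first two derivatives of $\Delta_f(\eta)$ in the direction $h$ are
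$$\bar h=\mathbb E[\omega h]\quad\text{and}\quad\mathbb E\big[\omega(1-2\sigma)(h-\bar h)^2\big],\qquad\text{where }\ \omega=\frac{\sigma(1-\sigma)}{\mathbb E[\sigma(1-\sigma)]}=\frac{u/d^2}{\mathbb E[u/d^2]}.$$
These are bounded for real $\eta$, so we may differentiate under the integrals in Lemma 2.

Now let $v\in\mathbb H$. Both coefficients of $d$ lie in $[\nu,\kappa]$. For the values $d,d'$ at any two examples,
$$\frac{\nu(1+|v|)}{\sqrt2}\le|d|\le\kappa(1+|v|),\qquad\operatorname{Re}(d\,\overline{d'})\ge\nu^2(1+|v|^2).$$
The angle between $d$ and $d'$ therefore has cosine at least $1/(2\Lambda^2)$. Projecting onto the bisector of the sector spanned by the numbers $d^{-2}$ gives $|\mathbb E[u/d^2]|\ge\mathbb E[u/|d|^2]/(2\Lambda^2)$. Hence $|\omega|\le4\Lambda^5$, and by (3), $|1-2\sigma|\le4\Lambda$.

Through $v=v(\eta)$, both derivatives are thus holomorphic on $\mathcal E_B$. The first is bounded by $4\Lambda^5\sqrt{\operatorname{Var}h}$. The second is bounded by $16\Lambda^6(\operatorname{Var}h+|\bar h|^2)\le272\Lambda^{16}\operatorname{Var}h$. Now apply (5). ∎

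### 5.1 Convexity

The loss of a single list need not be convex, but the average over lists is convex once the lists are long enough.

**Theorem 7** *(SLR is convex on scores of bounded range.)* *If*
$$k\ge60\,e^{B/2}\Big(1+B+\log\tfrac1{\alpha(1-\alpha)}\Big),$$
*then $\mathcal R_k$ is convex on the set of functions of range at most $B$.*

**Proof** The second derivative of $\mathcal L$ in the direction $h$ is $\mathbb E[\sigma(1-\sigma)(h-\bar h)^2]$, evaluated at $\eta=\alpha$. Every value of $f+b_f(\alpha)$ is within $B$ of $\log(\alpha/(1-\alpha))$, and $\log\sigma'$ is 1-Lipschitz. So this derivative is at least
$$\alpha(1-\alpha)\,e^{-B}\operatorname{Var}h. \tag{13}$$
Shift $f$ into $[1,B+1]$, and apply Lemma 6 with $\nu=1$ and with $B+2$ in place of $B$. The second derivatives of $\mathcal L$ and $\mathcal R_k$ differ by at most $272\,e^{16(B+2)}\exp(-2ke^{-B/2-1})\operatorname{Var}h$. For the stated $k$, this is at most (13). ∎

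### 5.2 Recovering the Coefficients

We return to the linear setting of Ertekin and Rudin, where $f_{\boldsymbol\lambda}=\sum_{j=1}^n\lambda_jh_j$ and the scores are unconstrained. We omit the constant feature, since $\mathcal L$ already fits it.

**Theorem 8** *(The minimizers converge geometrically.)* *Suppose $\mathcal L(f_{\boldsymbol\lambda})$ has a unique minimizer $\boldsymbol\lambda^{LR}$, whose scores have range $B_*$. Then $\mathcal R_k(f_{\boldsymbol\lambda})$ has a minimizer over $\mathbb R^n$ for all large $k$, and any such minimizers $\boldsymbol\lambda_k$ satisfy*
$$\limsup_{k\to\infty}\|\boldsymbol\lambda_k-\boldsymbol\lambda^{LR}\|^{1/k}\le\tanh(B_*/4).$$

**Proof** A convex function with a unique minimizer grows at least linearly. By Theorem 3, $|\mathcal L-H(\alpha)-\mathcal R_k|\le C\delta_k\|\boldsymbol\lambda\|$, where $C$ depends on the features and $\delta_k\to0$. So for large $k$ the minimizers $\boldsymbol\lambda_k$ exist, and they converge to $\boldsymbol\lambda^{LR}$.

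By uniqueness, no nonzero combination of the features is constant on the training set. Hence (13) makes $\mathcal L$ strongly convex near $\boldsymbol\lambda^{LR}$. Fix $B>B_*$. Near $\boldsymbol\lambda^{LR}$, a shift of $f_{\boldsymbol\lambda}$ satisfies the hypothesis of Lemma 6 with a fixed $\nu$. Since $\nabla\mathcal R_k(\boldsymbol\lambda_k)=0$, we get $\|\nabla\mathcal L(\boldsymbol\lambda_k)\|=O(q^k)$, and so $\|\boldsymbol\lambda_k-\boldsymbol\lambda^{LR}\|=O(q^k)$. Let $B$ decrease to $B_*$. ∎

Logistic regression's probability estimates are then recovered in the limit as $\sigma(f+b_f(\alpha))$, with $f=f_{\boldsymbol\lambda_k}$.

### 5.3 Ranking With Many Queries

Suppose each query has its own distribution of examples and needs its own intercept, and only a short sample is seen from each. Its proportion $\alpha$ is then unknown. The weights $w_j$ are polynomials in $\alpha$ of degree at most $k$. Replacing each power $\alpha^l$ by $y_{k+1}\cdots y_{k+l}$ gives a loss on $2k$ examples that has the same expectation and does not use $\alpha$.

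By Theorem 3, one list of $2k$ independent examples therefore estimates the query's value of $\mathcal L(f)-H(\alpha)$ with bias at most $\frac B2\tanh(B/4)^k$. The term $H(\alpha)$ does not depend on $f$, and no intercept is fitted. This controls only the bias. The weights have mixed signs, and the variance of a single list can be large.

## 6. Conclusion

Unlike AdaBoost, logistic regression is not a ranking algorithm of any finite order. It is a geometric limit of explicit ranking algorithms, and $\tanh(B/4)$ is the best possible base for approximating its objective. For each fixed $B$, lists of length $\Theta(\log(1/\epsilon))$ are necessary and sufficient to reproduce its minimizers to accuracy $\epsilon$.

Three questions remain. Theorems 3 and 5 differ by a factor of order $B$ in the list length. Theorem 5 allows arbitrary hypothesis classes, and for linear spaces alone our only lower bound is the impossibility of exact equivalence. Finally, we have not studied the trade-off between bias and variance when lists are sampled, which would determine the best $k$ in practice.
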